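# Clustering by Sum of Norms: The Radii of a Cluster Determine Its Recovery Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Sum-of-norms (SON) clustering recovers a given partition for an interval of values of its regularization parameter. The recovery theorem of Panahi et al. (2017) and its successors bound the left end of this interval through the cluster diameters, and the known necessary conditions can be smaller by a factor of two. We show that, for every finite data set, the left end is governed by an explicit norm $N$ of the distances from the points of a cluster to its centroid. The normalized threshold $\kappa$ at which a cluster fuses satisfies

$$N\le \kappa\le \min\left\{\sqrt2\,N,\ \sqrt{N^2+C\sigma^2}\right\},$$

where $\sigma^2$ is the largest eigenvalue of the cluster covariance and $C$ is an absolute constant. The lower bound, the factor $\sqrt2$ and the order $\sigma^2$ are all optimal. In particular, the radii determine the threshold up to a relative error inversely proportional to the effective rank, with no assumption of symmetry or randomness. We deduce a two-sided recovery theorem that strengthens the earlier ones, together with thresholds for almost perfect recovery, scale mixtures and planted partitions.

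## 1. Introduction

Convex relaxations replace the search over partitions in clustering by a problem with a unique solution. For data $x_1,\dots,x_n\in\mathbb R^m$ and $\lambda>0$, the SON relaxation (Pelckmans et al., 2005; Lindsten et al., 2011; Hocking et al., 2011) is

$$\min_{\{u_i\in\mathbb R^m\}}\ \frac12\sum_{i=1}^n\|x_i-u_i\|^2+\lambda\sum_{i<j}\|u_i-u_j\|, \tag{1}$$

with Euclidean norms. Two points are placed in the same cluster when their optimal vectors $\bar u_i$ agree.

The main theorem of Panahi et al. (2017) states that (1) recovers a partition $\mathcal V$ into $K$ clusters if

$$\max_{V\in\mathcal V}\frac{D(V)}{|V|}\le\lambda\le\frac{d}{2n\sqrt K}. \tag{2}$$

Here $D(V)$ is the diameter of $V$ and $d$ is the least distance between two centroids. Later work improved the right side of (2), but the diameter has remained in the general bounds for the left side. The diameter depends on only two points of a cluster, and it can overestimate the true threshold by a factor arbitrarily close to two.

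This paper identifies the quantity that should replace it. Our contributions are:

- We introduce a norm $N$ of the radii of a cluster, and prove that it gives the squared fusion threshold up to an additive error $O(\sigma^2)$. The order of this error is optimal.
- We prove that $N$ is always within a factor $\sqrt2$ of the threshold. No function of the distribution of radii achieves a smaller factor.
- We obtain a recovery theorem with matching necessary and sufficient conditions, in the sense of these two estimates. Its sufficient conditions contain (2) and the unit-weight case of the theorem of Sun et al. (2021).
- We apply these results to almost perfect recovery and to two stochastic models.

## 2. Related Work

Zhu et al. (2014) proved recovery for two well-separated cubes, and Panahi et al. (2017) treated general partitions. Sun et al. (2021) extended the latter result to weighted penalties. For unit weights they keep the left side of (2), and they replace the right side by the condition

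$$\lambda<\min_{\alpha\ne\beta}\frac{\|c_\alpha-c_\beta\|}{2n-n_\alpha-n_\beta}, \tag{3}$$

where $c_\alpha$ and $n_\alpha$ are the centroid and size of the cluster $V_\alpha$.

Chiquet et al. (2017) characterized fused sets by the existence of dual variables. Jiang et al. (2020) combined this with the diameter bound to recover the central parts of Gaussian components. Nguyen & Mamitsuka (2021) showed that a SON cluster $V$ lies within distance $\lambda(|V|-1)$ of its centroid.

The closest work is that of Dunlap & Mourrat (2024). They describe the recovery interval exactly through a vector-valued minimax problem, whose value is the quantity $\kappa$ used below. They evaluate it for several symmetric measures, including spheres and cross-polytopes. For a general cluster they prove $R\le\kappa\le D$, where $R$ is the largest distance to the centroid. The reduction of recovery to $\kappa$ is thus known. What is new here is the evaluation of $\kappa$ for arbitrary data in terms of $N$.

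## 3. Cluster Recovery

We start with the notions needed to state the result. Repeated points are allowed and are counted with multiplicity.

**Definition 1.** Let $\mathcal V=\{V_1,\dots,V_K\}$ be a partition of $X=\{x_1,\dots,x_n\}$. A map on $X$ *perfectly recovers* $\mathcal V$ if its level sets are $V_1,\dots,V_K$. A *coarsening* of $\mathcal V$ is a partition whose members are unions of members of $\mathcal V$. It is *non-trivial* if it differs from $\{X\}$.

**Definition 2.** A *weighted set* $P$ is a finite family of points $x_i$ with weights $p_i>0$ summing to one. We regard functions of $i$ as random variables under these weights, and a prime denotes evaluation at an independent index. Put

$$c(P)=\mathbb Ex,\qquad r_i=\|x_i-c(P)\|,\qquad R(P)=\max_i r_i,\qquad \sigma(P)^2=\max_{\|v\|=1}\mathbb E\langle v,x-c(P)\rangle^2 .$$

Let $D(P)$ and $d(P)$ be the largest and smallest values of $\|x_i-x_j\|$ over $i\ne j$. Subsets of $X$ carry uniform weights. For $S\subseteq\{1,\dots,K\}$, let $n_S=\sum_{\alpha\in S}n_\alpha$, and let $\mathcal C_S$ consist of the centroids $c_\alpha$, $\alpha\in S$, with weights $n_\alpha/n_S$. We write $\mathcal C$ when $S=\{1,\dots,K\}$.

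**Definition 3.** The *radial norm* of a bounded random variable $r\ge0$ is

$$N(r)=\sup_f\ \frac{2\,\mathbb E[rf]}{\mathbb E\sqrt{f^2+f'^2}}, \tag{4}$$

where $f\ge0$ ranges over bounded random variables on the same space with $\mathbb Ef>0$. For a weighted set, $N(P)$ is the radial norm of its radii.

**Lemma 1.** *The value $N(r)$ depends only on the law of $r$. The functional $N$ is monotone, positively homogeneous and subadditive, and*

$$\max\left\{\|r\|_\infty,\sqrt{2\mathbb Er^2}\right\}\le N(r)\le\sqrt2\,\|r\|_\infty,\qquad |N(r)-N(\tilde r)|\le\sqrt2\,\|r-\tilde r\|_\infty .$$

*Proof.* Replacing $f$ by $\mathbb E[f\mid r]$ preserves the numerator of (4). By Jensen's inequality it does not increase the denominator, so only the law of $r$ matters. The next three properties follow from (4) directly.

The inequalities $(f+f')/\sqrt2\le\sqrt{f^2+f'^2}\le f+f'$ give $\|r\|_\infty\le N\le\sqrt2\|r\|_\infty$. Taking $f=r$ and applying Jensen's inequality gives $N\ge\sqrt{2\mathbb Er^2}$. The last claim follows from monotonicity, subadditivity and the upper bound. □

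Thus $N(P)$ is the value of a convex program with one scalar variable for each distinct radius. Neither the directions of the points nor the dimension enter it.

Fix $C=2\cdot10^5$ and define

$$L(P)=\max\Big\{N,\ d,\ \max_i\frac{r_i}{1-p_i}\Big\},\qquad U(P)=\min\Big\{\sqrt2\,N,\ \sqrt{N^2+C\sigma^2},\ \sqrt{2R^2+2\sigma^2},\ D\Big\},$$

with $L=U=0$ for a single point. By these definitions and Lemma 1,

$$U\le\sqrt2\,L,\qquad U^2\le L^2+C\sigma^2,\qquad U\le\Big(1+\frac{C}{4\rho}\Big)L, \tag{5}$$

where $\rho=\mathbb Er^2/\sigma^2$ is the effective rank of $P$, defined when $\sigma>0$.

**Theorem 1.** *Let $\mathcal V$ be a partition of a finite set $X\subset\mathbb R^m$ into $K\ge2$ clusters, and let $\phi(x_i)=\bar u_i$ be the solution of (1). There are numbers $\lambda_0,\lambda_1,\lambda_2$ satisfying*

$$\max_{V\in\mathcal V}\frac{L(V)}{|V|}\le\lambda_0\le\max_{V\in\mathcal V}\frac{U(V)}{|V|},$$

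$$\min_{|S|\ge2}\frac{L(\mathcal C_S)}{n_S}\le\lambda_1\le\min_{|S|\ge2}\frac{U(\mathcal C_S)}{n_S},\qquad \frac{L(\mathcal C)}n\le\lambda_2\le\frac{U(\mathcal C)}n,$$

*such that the following hold for every $\lambda>0$.*

1. *The map $\phi$ perfectly recovers $\mathcal V$ if and only if $\lambda_0\le\lambda<\lambda_1$.*
2. *If $\lambda\ge\lambda_0$, then $\phi$ perfectly recovers a coarsening of $\mathcal V$. This coarsening is non-trivial if and only if $\lambda<\lambda_2$.*

*Proof.* Define the *fusion threshold* of a weighted set by

$$\kappa(P)=\min\Big\{\max_{i,j}\|z_{ij}\|\ :\ z_{ij}=-z_{ji},\quad x_i-c(P)=\sum_jp_jz_{ij}\ \text{ for all } i\Big\}. \tag{6}$$

The constraints are feasible, as $z_{ij}=x_i-x_j$ shows. Set

$$\lambda_0=\max_{V\in\mathcal V}\frac{\kappa(V)}{|V|},\qquad\lambda_1=\min_{|S|\ge2}\frac{\kappa(\mathcal C_S)}{n_S},\qquad\lambda_2=\frac{\kappa(\mathcal C)}n .$$

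The stated bounds follow from $L\le\kappa\le U$, which is Theorem 2 in Section 4. For completeness we include the known reduction of parts 1 and 2 to $\kappa$.

Call $W\subseteq X$ *cohesive* if $\kappa(W)\le\lambda|W|$. Equivalently, $x_i-c(W)=\lambda\sum_{j\in W}z_{ij}$ on $W$ for some antisymmetric array with $\|z_{ij}\|\le1$. We use the following result of Chiquet et al. (2017), stated as Theorem 1 in Jiang et al. (2020):

> (F) Every level set of $\phi$ is cohesive, and $\phi$ is constant on every cohesive set.

By (F), perfect recovery requires $\lambda\ge\lambda_0$. Conversely, if $\lambda\ge\lambda_0$, then every $V_\alpha$ is cohesive and $\phi$ recovers a coarsening.

Assume $\lambda\ge\lambda_0$. We claim that $W=\bigcup_{\alpha\in S}V_\alpha$ is cohesive exactly when $\kappa(\mathcal C_S)\le\lambda n_S$. Averaging an array for $W$ over the blocks $V_\alpha\times V_\beta$ gives an antisymmetric array with

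$$c_\alpha-c(W)=\lambda\sum_{\beta\in S}n_\beta z_{\alpha\beta},\qquad\|z_{\alpha\beta}\|\le1 .$$

The existence of such an array is the condition $\kappa(\mathcal C_S)\le\lambda n_S$. In the other direction, follow Panahi et al. (2017): use $z_{\alpha\beta}$ between distinct clusters, and use the array of $V_\alpha$ inside $V_\alpha$. This gives an array for $W$ and proves the claim.

By the claim and (F), some clusters merge exactly when $\lambda\ge\lambda_1$, and all of them merge exactly when $\lambda\ge\lambda_2$. □

**Remark 1 (earlier conditions).** We have $U\le D$ and

$$\frac{d(\mathcal C)}n\le\lambda_1\le\frac{D(\mathcal C)}n. \tag{7}$$

Since $2n-n_\alpha-n_\beta\ge n$, the interval guaranteed by Theorem 1 contains those given by (2) and (3). The third term of $L(\mathcal C)/n$ is the coarsening bound of Panahi et al. (2017). The inequality $\lambda<\lambda_2$ has to be strict, as two data points show.

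The gain at the left end can approach a factor of two. Put mass $\epsilon/2$ at each of two opposite unit vectors and the remaining mass at the origin. Then $N=(1-\epsilon+\epsilon/\sqrt2)^{-1}$ and $\sigma^2=\epsilon$. Hence $U\to1$ as $\epsilon\to0$, while $D=2$.

**Remark 2 (optimality).** Take the $k$ vertices of a regular simplex of circumradius one. Then $N=\sqrt2$, $\sigma^2=1/(k-1)$ and $d=D=\sqrt{2k/(k-1)}$. Since $d\le\kappa\le D$,

$$\kappa^2=N^2+2\sigma^2=2R^2+2\sigma^2 .$$

Letting $k\to\infty$ shows that $C\sigma^2$ cannot be replaced by $o(\sigma^2)$. For $k=2$ we get $\kappa=\sqrt2N$. All these sets have the same law of radii, so no function of that law brackets $\kappa$ within a factor smaller than $\sqrt2$.

The lower bound is optimal for every law of radii. Replace each point $x_i$ by the $2M$ points $\pm r_ie_1,\dots,\pm r_ie_M$, with equal shares of its weight. The law of radii is unchanged and $\sigma^2=\mathbb Er^2/M$, so $\kappa\to N$ as $M\to\infty$. Thus $N$ is exactly the infimum of $\kappa$ over weighted sets with a given law of radii.

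**Remark 3 (almost perfect recovery).** Fix a cluster $V$ and $1\le k\le|V|$. Let $N_j$ be the radial norm of the uniform law on the $j$ smallest radii of $V$, and put

$$\ell_k=\min_{j\ge k}\frac{N_j}j,\qquad \epsilon_k=\frac{(\sqrt2+\sqrt C)\,\sigma(V)}{k}\sqrt{\frac{|V|}k}.$$

If $\lambda\ge\ell_k+\epsilon_k$, then at least $k$ points of $V$ lie in one SON cluster. If $\lambda<\ell_k-\epsilon_k$, then no SON cluster contained in $V$ has $k$ or more points.

*Proof.* Let $W\subseteq V$ have $j\ge k$ points. In any direction, its second moment about $c(V)$ is at most $\sigma(V)^2|V|/k$. This bounds both $\sigma(W)^2$ and $\|c(W)-c(V)\|^2$. By Lemma 1 and Theorem 2, $\kappa(W)$ is within $k\epsilon_k$ of the radial norm of the distances from the points of $W$ to $c(V)$. By monotonicity this norm is at least $N_j$, with equality when $W$ consists of the $j$ points nearest to $c(V)$. Now apply (F). □

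### 3.1. Comparison with Center Separation Conditions

Let $A$ be the data matrix, and let $\bar A$ have the corresponding centroids as its rows. Kumar & Kannan (2010) and Awasthi & Sheffet (2012) measure separation in units of $\|A-\bar A\|/\sqrt{n_\alpha}$, with the spectral norm. This quantity is an upper bound on $\sigma(V_\alpha)$.

Theorem 1 shows what part the spectral norm plays for SON. Perfect recovery for some $\lambda$ requires

$$\|c_\alpha-c_\beta\|>(n_\alpha+n_\beta)\max_{V}\frac{N(V)}{|V|}\quad\text{for all }\alpha\neq\beta,$$

and it is guaranteed by

$$\|c_\alpha-c_\beta\|>n\max_V\frac{\sqrt{N(V)^2+C\|A-\bar A\|^2/|V|}}{|V|}\quad\text{for all }\alpha\neq\beta .$$

The spectral norm therefore enters only as a correction. The leading term $N(V)$ is at least $\sqrt{2/|V|}$ times the Frobenius norm of the centered cluster.

In the next two examples the correction is negligible. In both, $K$ is fixed, $n\to\infty$, and the estimates hold with probability tending to one.

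#### 3.1.1. Scale Mixtures

Suppose $n_\alpha/n\to w_\alpha>0$ and $m/\log n\to\infty$. Let the points of $V_\alpha$ be

$$x_i=\mu_\alpha+\xi_i\zeta_i/\sqrt m .$$

Here $\zeta_i$ is standard Gaussian in $\mathbb R^m$, $\xi_i\ge0$ has a fixed compactly supported law $\nu_\alpha$, and all these variables are independent. Let the means be at mutual distance $\Delta>0$. Then some $\lambda$ gives perfect recovery if

$$\Delta>\max_\alpha\frac{N(\nu_\alpha)}{w_\alpha},$$

and no $\lambda$ does if the reverse strict inequality holds.

*Proof.* An $n\times m$ standard Gaussian matrix has spectral norm $O(\sqrt n+\sqrt m)$. Hence $\sigma(V_\alpha)\to0$ and $\|c_\alpha-\mu_\alpha\|\to0$. Concentration of $\|\zeta_i\|$ and a union bound give $\max_i|r_i-\xi_i|\to0$.

Rounding $\xi$ to a grid of mesh $\epsilon$ changes both the empirical and the population radial norm by at most $\sqrt2\epsilon$. On a fixed finite support with positive weights, (4) is the maximum of a jointly continuous function over a simplex of vectors $f$, so it is continuous in the weights. The law of large numbers now gives $N(V_\alpha)\to N(\nu_\alpha)$.

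Thus $n\lambda_0\to\max_\alpha N(\nu_\alpha)/w_\alpha$, while $n\lambda_1\to\Delta$ by (7). □

For example, take two equal components in which $\xi$ equals $1$ or $b\le\sqrt2-1$ with equal probability. If $f$ takes the corresponding values $f_1,f_2$, then the ratio in (4) is

$$\frac{4(f_1+bf_2)}{\sqrt2f_1+\sqrt2f_2+2\sqrt{f_1^2+f_2^2}}\le\frac4{2+\sqrt2},$$

with equality at $f_2=0$. The exact threshold is $\Delta=8-4\sqrt2\approx2.34$. The bounds $R\le\kappa\le D$ only place it between $2$ and $2\sqrt2$.

#### 3.1.2. Planted Partition Model

Let the data be the adjacency rows of a random graph with $K$ equal groups. Edges appear independently, with fixed probability $p\in(0,1)$ inside groups and $q\in(0,1)$ across them. Put $s^2=p(1-p)+(K-1)q(1-q)$.

The adjacency matrix differs from the block matrix of probabilities by $O(\sqrt n)$ in spectral norm. So $\sigma(V)=O(1)$, and each centroid is within $O(1)$ of the corresponding row of the block matrix. Hoeffding's inequality gives $r_i=(s+o(1))\sqrt{n/K}$ uniformly in $i$. By Lemma 1, Theorem 1 and (7),

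$$n\lambda_0=(Ks+o(1))\sqrt{2n/K},\qquad n\lambda_1=(|p-q|+o(1))\sqrt{2n/K}.$$

Perfect recovery is therefore possible if $|p-q|>Ks$ and impossible if $|p-q|<Ks$.

## 4. Analysis of the Fusion Threshold

**Theorem 2.** *Every weighted set $P$ satisfies $L(P)\le\kappa(P)\le U(P)$. In particular,*

$$N\le\kappa\le\min\left\{\sqrt2\,N,\ \sqrt{N^2+C\sigma^2}\right\}.$$

The proof occupies this section. If all points coincide, every term vanishes. Otherwise we translate and rescale so that $\mathbb Ex=0$ and $\kappa=1$. We write $\mathbb E[Y;B]$ for $\mathbb E[Y\mathbf 1_B]$.

Let $z$ attain the minimum in (6), so that $\|z\|\le1$. By antisymmetry, every vector-valued function $y$ of the index satisfies

$$2\mathbb E\langle x,y\rangle=\mathbb E\langle z,y-y'\rangle\le\mathbb E\|y-y'\|. \tag{8}$$

**Lemma 2.** *There is a nonconstant $u$ such that $z=(u-u')/\|u-u'\|$ whenever $u\ne u'$.*

*Proof.* Let $\theta$ be the maximum of $2\mathbb E\langle x,y\rangle/\mathbb E\|y-y'\|$ over nonconstant $y$. It is attained, by compactness modulo translation and scaling, and $\theta\le1$ by (8).

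The linear functional $y-y'\mapsto2\mathbb E\langle x,y\rangle$ is well defined because $\mathbb Ex=0$. It has norm $\theta$ on a subspace of the vector-valued $L^1$ space of pairs of indices. By the Hahn–Banach theorem it is represented by an array whose entries have norm at most $\theta$. The antisymmetric part of this array is feasible in (6), so $\theta\ge1$.

A maximizer $u$ therefore gives equality in (8), which forces the stated form of $z$. □

We fix this $u$ and write $w=\|u-u'\|$. Apart from ties, Lemma 2 says that $x$ is the spatial rank function of $u$ in the sense of Möttönen et al. (1997).

### 4.1. The Lower Bound and Two Direct Upper Bounds

For any $y$, put $g=\sqrt{\|y\|^2+\|y'\|^2}$ and

$$I_1=\mathbb E\frac{\langle y,y'\rangle}{g},\qquad I_2=\mathbb E\frac{\langle y,y'\rangle^2}{g^3},$$

omitting pairs with $g=0$. For $\delta=\|y-y'\|$ we have $g^2-\delta^2=2\langle y,y'\rangle$. Hence

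$$g-\delta=\frac{\langle y,y'\rangle}g+\frac{(g-\delta)^2}{2g},\qquad|g-\delta|\le\frac{2|\langle y,y'\rangle|}g,$$

and so

$$I_1\le\mathbb Eg-\mathbb E\|y-y'\|\le I_1+2I_2. \tag{9}$$

The formula $g^{-1}=\frac2{\sqrt\pi}\int_0^\infty e^{-s^2g^2}ds$ and independence give

$$I_1=\frac2{\sqrt\pi}\int_0^\infty\left\|\mathbb E\big[y\,e^{-s^2\|y\|^2}\big]\right\|^2ds\ \ge0. \tag{10}$$

Thus $\mathbb E\|y-y'\|\le\mathbb Eg$. This inequality is also a case of the negative type of Euclidean distance (Schoenberg, 1938).

**Proof that $L\le1$.** Given $f\ge0$, take $y=fx/\|x\|$, using any unit vector in place of $x/\|x\|$ where $x=0$. By (8) and the last inequality, $2\mathbb E[rf]\le\mathbb E\sqrt{f^2+f'^2}$. Hence $N\le1$.

Taking $y=x$ in (8) gives $\mathbb E\|x-x'\|^2\le\mathbb E\|x-x'\|$, so $d\le1$. Finally, $z_{ii}=0$ gives $r_i\le1-p_i$.

**Proof that $D\ge1$ and $2R^2+2\sigma^2\ge1$.** The first inequality comes from the feasible array $x_i-x_j$ of Panahi et al. (2017).

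For the second, equality in (8) gives $\mathbb Ew=\mathbb E\langle x-x',u-u'\rangle\le\mathbb E[w\|x-x'\|]$. By Cauchy–Schwarz,

$$\mathbb Ew\le\mathbb E\big[w\|x-x'\|^2\big]\le2R^2\,\mathbb Ew-2\mathbb E[w\langle x,x'\rangle].$$

Let $\Phi_i=\sum_jp_jw_{ij}$. By negative type, the matrix $B_{ij}=\Phi_i+\Phi_j-w_{ij}-\mathbb Ew$ is positive semidefinite. Write $B_{ij}=\sum_lb_l(i)b_l(j)$. Since $\mathbb Ex=0$,

$$-\mathbb E[w\langle x,x'\rangle]=\sum_l\|\mathbb E[b_lx]\|^2\le\sigma^2\sum_ip_iB_{ii}=\sigma^2\,\mathbb Ew .$$

Substituting and dividing by $\mathbb Ew>0$ proves the claim.

### 4.2. The Factor $\sqrt2$

We show that $N\ge1/\sqrt2$. Let the distinct values of $u$ have probabilities $\omega_k$. Let $e_{kl}$ be the unit vector from the $l$th value to the $k$th, with $e_{kk}=0$. By Lemma 2 and antisymmetry, $\bar x=\mathbb E[x\mid u]$ equals $\sum_l\omega_le_{kl}$ on the $k$th level set. Therefore

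$$\mathbb E\|\bar x\|^2=\frac13\sum_{j,k,l}\omega_j\omega_k\omega_l\Big(\langle e_{jk},e_{jl}\rangle+\langle e_{kj},e_{kl}\rangle+\langle e_{lj},e_{lk}\rangle\Big).$$

If exactly two indices agree, the bracket equals one. If they are distinct, it is the sum of the cosines of the angles $\theta_1,\theta_2,\theta_3$ of a possibly degenerate triangle. That sum equals $1+4\prod_i\sin(\theta_i/2)\ge1$. Hence

$$\mathbb Er^2\ge\mathbb E\|\bar x\|^2\ge\frac13\Big(1-\sum_k\omega_k^3\Big). \tag{11}$$

If every $\omega_k\le1/2$, then $\mathbb Er^2\ge1/4$, and Lemma 1 gives $N\ge1/\sqrt2$.

Otherwise some level set $Z$ has probability $q>1/2$. Put $p=1-q>0$ and $h=p/q<1$. Define $a,b\ge0$ by

$$(qa)^2=\mathbb E[r^2\mid Z^c],\qquad pb=\|\mathbb E[x\mid Z]\|.$$

The formula for $\bar x$ gives $b\le1$. Since $\sum\omega_k^3\le p^3+q^3=1-3pq$, the second inequality of (11) gives $pq^2a^2+qp^2b^2\ge pq$. That is,

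$$a^2-1\ge h(1-b^2)\ge0. \tag{12}$$

Set $\alpha=2a-h$, $\beta=(2b-1/h)_+$ and $\Lambda=\alpha^2+\beta^2$. Take $f=\alpha r/(qa)$ on $Z^c$ and $f=\beta$ on $Z$. Jensen's inequality gives

$$\mathbb E[rf]\ge pq(a\alpha+b\beta),\qquad\mathbb E\sqrt{f^2+f'^2}\le\sqrt2p^2\alpha+\sqrt2q^2\beta+2pq\sqrt\Lambda .$$

It follows that

$$2\mathbb E[rf]-\frac1{\sqrt2}\,\mathbb E\sqrt{f^2+f'^2}\ge pq\big(\Lambda-\sqrt{2\Lambda}\big),$$

so it suffices to prove $\Lambda\ge2$.

If $h\le1/2$, then $\alpha\ge3/2$ and we are done. Suppose $h>1/2$. For $\gamma>0$, the function $t\mapsto(2\sqrt t-\gamma)_+^2$ is convex, because its derivative $(4-2\gamma/\sqrt t)_+$ is nondecreasing. Its tangent lines at $t=1$, for $\gamma=h$ and $\gamma=1/h$, give

$$\alpha^2\ge(2-h)^2+(4-2h)(a^2-1),\qquad\beta^2\ge(2-1/h)^2-(4-2/h)(1-b^2).$$

Adding these and using (12),

$$\Lambda\ge2+\Big(h+\frac1h-2\Big)^2+\frac{2(1-h)(1-h+h^2)}h\,(1-b^2)\ge2 .$$

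### 4.3. The Spectral Correction

It remains to prove $1-N^2\le C\sigma^2$. We recenter each value of $u$ at a point that depends on its distance from the median. For the resulting function $y$, both (8) and the inequality $\mathbb E\|y-y'\|\le\mathbb Eg$ will be tight up to order $\sigma^2$. We then use $f=\|y\|$ in (4).

Translate $u$ so that the origin minimizes $a\mapsto\mathbb E\|u-a\|$. By the optimality condition, $u=\|u\|e$ for some $e$ with $\|e\|\le1$ and $\mathbb Ee=0$. Put $\tau=\|u\|/2$ and $T=\mathbb E\tau>0$. For $t>0$ define

$$F_t=t+\|u\|,\qquad H(t)=\frac1{\mathbb E[1/F_t]},\qquad M(t)=H(t)\,\mathbb E[u/F_t].$$

The point $M(t)$ is a smoothed version of the average in Weiszfeld's iteration for the geometric median. Since $u/F_t=e-te/F_t$, we have $\|M(t)\|\le t$. So $M$ extends continuously by $M(0)=0$.

A dot denotes differentiation in $t$. The harmonic mean $H$ satisfies $t\le H(t)\le t+2T$. The ratio $H(t)/t$ is nonincreasing, because its reciprocal is $\mathbb E[t/F_t]$. Moreover,

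$$\dot H=H^2\,\mathbb E[F_t^{-2}],\qquad\dot H-1=H^2\operatorname{Var}(1/F_t),\qquad\int_0^\infty(\dot H-1)\,dt\le2T. \tag{13}$$

Let $G(t)=\Pr(\tau\le t)$. We have $F_t\le3t$ when $\tau\le t$, and $F_t\le5t$ when $\tau\le2t$. Therefore

$$G(t)\le\frac{3t}{H(t)},\qquad G(2t)\le\frac{5t}{H(t)},\qquad G(t)\le\frac{9t^2\dot H(t)}{H(t)^2}. \tag{14}$$

The key step transfers the covariance bound on $x$ to $u$, at every scale.

**Lemma 3.** *For every unit vector $v$ and every $t>0$,*

$$\left(\mathbb E\frac{\langle v,u-M(t)\rangle^2}{F_t^2}\right)^{1/2}\le\frac{2\sigma H(t)}t,\qquad\|\dot M(t)\|\le\frac{2\sigma H(t)}t\sqrt{\dot H(t)-1}.$$

*Proof.* Write $F=F_t$ and $\psi=\langle v,u-M(t)\rangle/F$, so that $\mathbb E\psi=0$. We claim that, for every pair of indices,

$$Q:=\langle v,z\rangle(\psi-\psi')+\psi\psi'\ \ge\ \frac{t\,\psi^2}{F'}. \tag{15}$$

If $u=u'$, then $Q=\psi^2$ and (15) holds. Otherwise Lemma 2 gives $\langle v,z\rangle=(F\psi-F'\psi')/w$. Put $k=(F+F'-w)/2$. The triangle inequality gives $t\le k\le\min\{F,F'\}$. Minimizing over $\psi'$,

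$$wQ=F\psi^2-2k\psi\psi'+F'\psi'^2\ge\frac{FF'-k^2}{F'}\,\psi^2 .$$

Also $FF'-k^2=kw+(F-k)(F'-k)\ge tw$. This proves (15).

Take expectations in (15), and use the identity in (8) with $y=\psi v$. Since $\mathbb E[\psi\psi']=0$,

$$\frac t{H(t)}\,\mathbb E\psi^2\le\mathbb EQ=2\mathbb E[\langle v,x\rangle\psi]\le2\sigma\sqrt{\mathbb E\psi^2}.$$

This is the first assertion.

Differentiating $\mathbb E[(u-M(t))/F_t]=0$ gives $\langle v,\dot M\rangle=-H\,\mathbb E[\psi/F]$. As $\mathbb E\psi=0$, the last expectation is the covariance of $\psi$ and $1/F$. Cauchy–Schwarz and (13) give the second assertion. □

Now define

$$y=u-M(\tau).$$

Since $\|M(\tau)\|\le\tau$, we have $\tau\le\|y\|\le3\tau$.

**Lemma 4.** *For every unit vector $v$ and every $t>0$,*

$$\mathbb E\big[\|M(t)-M(\tau)\|^2;\ \tau\le t\big]\le36\sigma^2H(t)^2, \tag{16}$$

$$\mathbb E\big[\langle v,y\rangle^2;\ \tau\le t\big]\le144\sigma^2H(t)^2. \tag{17}$$

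*Moreover,*

$$J:=\mathbb E\big[H(\tau)^2/\tau;\ \tau>0\big]\le27T. \tag{18}$$

*Proof.* On $\{\tau\le t\}$ we have $M(t)-M(\tau)=\int_0^t\dot M(s)\mathbf 1_{\tau\le s}\,ds$. By Minkowski's inequality, Lemma 3 and (14), the square root of the left side of (16) is at most

$$\int_0^t\|\dot M(s)\|\sqrt{G(s)}\,ds\le6\sigma\int_0^t\dot H(s)\,ds\le6\sigma H(t).$$

Since $F_t\le3t$ on the same event, Lemma 3 also gives $\mathbb E[\langle v,u-M(t)\rangle^2;\tau\le t]\le36\sigma^2H(t)^2$. The triangle inequality in $L^2$ yields (17).

For (18), let $t_1<t_2<\cdots$ be the positive values of $\tau$, and put

$$\Gamma_l=\sum_{j\ge l}\frac{\Pr(\tau=t_j)}{t_j}.$$

Then $1/H(t_l)\ge\Gamma_l/3$. If $t_l\le T$, we also have $H(t_l)\le3T$. The contribution of these values to $J$ is therefore at most

$$9\sum_l(\Gamma_l-\Gamma_{l+1})\min\{T,1/\Gamma_l\}^2\le9\int_0^\infty\min\{T,1/\gamma\}^2\,d\gamma=18T .$$

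If $\tau>T$, then $H(\tau)\le3\tau$. The remaining contribution is thus at most $9T$. □

**Lemma 5.** *With $g=\sqrt{\|y\|^2+\|y'\|^2}$,*

$$\mathbb E\|y-y'\|\le2\mathbb E\langle x,y\rangle+\sigma^2(36J+60T), \tag{19}$$

$$\mathbb Eg\le\mathbb E\|y-y'\|+4032\,\sigma^2J. \tag{20}$$

*Proof.* Put $\eta=M(\tau)-M(\tau')$. If $w>0$, then

$$\|y-y'\|\le\frac{w^2+\|y-y'\|^2}{2w}=\langle z,y-y'\rangle+\frac{\|\eta\|^2}{2w}.$$

If $w=0$, then $y=y'$. Also $w\ge2|\tau-\tau'|$, and $\eta=0$ when $\tau=\tau'$. By the identity in (8) and symmetry,

$$\mathbb E\|y-y'\|-2\mathbb E\langle x,y\rangle\le\mathbb E\left[\frac{\|\eta\|^2}{2(\tau'-\tau)};\ \tau<\tau'\right].$$

For pairs with $\tau'>2\tau$, the denominator exceeds $\tau'$. Conditioning on $\tau'$ and applying (16), these pairs contribute at most $36\sigma^2J$.

For pairs with $\tau<\tau'\le2\tau$, use $\|\eta\|^2\le(\tau'-\tau)\int_\tau^{\tau'}\|\dot M(s)\|^2ds$. A given $s$ lies in $[\tau,\tau']$ only if $\tau\le s$ and $\tau'\le2s$. By Lemma 3, (13) and (14), these pairs contribute at most

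$$\frac12\int_0^\infty\|\dot M(s)\|^2G(s)G(2s)\,ds\le30\sigma^2\int_0^\infty(\dot H-1)\,ds\le60\sigma^2T .$$

This proves (19).

For (20) we use (9). By symmetry, and by (17) with $v=y'/\|y'\|$ and $t=\tau'$,

$$I_2\le2\,\mathbb E\left[\frac{\langle y,y'\rangle^2}{\|y'\|^3};\ \tau\le\tau',\ \tau'>0\right]\le288\,\sigma^2J .$$

To bound $I_1$, set for $k\in\mathbb Z$

$$B_k=\{2^k<\tau\le2^{k+1}\},\qquad a_k=2^{-k/2}H(2^{k+1})\sqrt{\Pr(B_k)}.$$

Since $H(t)/t$ is nonincreasing, $2^{-k}H(2^{k+1})^2\le4H(\tau)^2/\tau$ on $B_k$. Hence $\sum_ka_k^2\le4J$. By Cauchy–Schwarz, (17) and $\|y\|\ge\tau$,

$$\left\|\mathbb E\big[y\,e^{-s^2\|y\|^2};\ B_k\big]\right\|\le12\sigma\,2^{k/2}a_k\,e^{-s^24^k}.$$

Outside the sets $B_k$ we have $y=0$. Substituting in (10) and integrating,

$$I_1\le144\sigma^2\sum_{k,l}\frac{2^{(k+l)/2}a_ka_l}{\sqrt{4^k+4^l}}\le144\sigma^2\sum_{k,l}2^{-|k-l|/2}a_ka_l\le864\,\sigma^2\sum_ka_k^2\le3456\,\sigma^2J .$$

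The third inequality uses $a_ka_l\le(a_k^2+a_l^2)/2$ and $\sum_{j\in\mathbb Z}2^{-|j|/2}<6$. Thus $I_1+2I_2\le4032\,\sigma^2J$. □

We can now finish the proof of Theorem 2. Taking $f=\|y\|$ in (4) gives $2\mathbb E\langle x,y\rangle\le N\,\mathbb Eg$. By (18), (19) and (20),

$$(1-N)\,\mathbb Eg\le(4068\cdot27+60)\,\sigma^2T\le1.1\cdot10^5\,\sigma^2T .$$

Also $\mathbb Eg\ge\sqrt2\,\mathbb E\|y\|\ge\sqrt2\,T$. Hence $1-N\le10^5\sigma^2$, and

$$1-N^2\le2(1-N)\le C\sigma^2 .$$

Together with Sections 4.1 and 4.2, this proves Theorem 2, and with it Theorem 1. □

## 5. Conclusions

For SON clustering with unit weights, the regularization needed to fuse a cluster is determined by its size and the distribution of its radii. This holds within the optimal factor $\sqrt2$ for every cluster, and within a factor $1+O(1/\rho)$ at effective rank $\rho$.

The order of the spectral correction is optimal, but our value of $C$ is large and we have not tried to minimize it. At moderate effective rank, the bounds $\sqrt2N$ and $\sqrt{2R^2+2\sigma^2}$, whose constants are sharp, are the useful ones. Remark 2 shows that any valid $C$ is at least $2$. Its best value remains open, as does an analogue of the radial norm for non-uniform fusion weights.
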